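# A Sharp Lower Bound for Sampled Linear Quadratic Control Driven by Mixed Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system with constant coefficients, driven by a one-dimensional fractional Brownian motion with $H>1/2$ and its underlying Brownian motion. The cost is quadratic with positive definite running weights. Controls are adapted, enter the fractional coefficient, and are updated at multiples of a step $h$. If the initial state has depth $r$ in the Kalman flag of the fractional coefficients, the optimal cost has exact order $h^{(1-H)^r}$. The lower bound has an explicit constant, given by a recursion of fractional matrix powers. This constant is attained under the Kalman rank condition, and under a weaker range condition. As a consequence, the scalar problem of Han and Li, with such data, has no optimal control when the control enters the fractional coefficient and the initial state is nonzero.

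**Keywords:** mixed fractional Brownian motion, linear quadratic control, sampled control, Kalman flag

**MSC Classification:** 60G22, 49N10, 93E20

## 1 Introduction

Fix $H\in(1/2,1)$ and $T>0$. Let $B$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and put

$$\kappa_H=\sqrt{\frac{2H\,\Gamma(\frac32-H)}{\Gamma(H+\frac12)\Gamma(2-2H)}},\qquad \gamma(v)=(H-\tfrac12)\kappa_Hv^{H-3/2}.$$

The process

$$B^H_t=\int_0^tZ_H(t,s)\,dB_s,\qquad Z_H(t,s)=\int_s^t(v/s)^{H-1/2}\gamma(v-s)\,dv,$$

is a fractional Brownian motion, and it generates the same filtration as $B$.

Linear control under fractional noise is studied by Hu and Zhou [2], and Kleptsyna, Le Breton and Viot [3] solve the ergodic regulator with additive noise. Han, Hu and Song [4] prove a maximum principle for general systems. Han and Li [1] treat the pair $(B,B^H)$. They reduce the necessary condition to one equality by using a dense class of variations, and apply it to a linear quadratic (LQ) problem. Han, Hu and Li [5] obtain a stochastic Riccati equation when the fractional coefficient is not controlled.

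Control of the fractional coefficient is known to be delicate. It produces the arbitrages of Rogers [6] and Cheridito [7]. It also causes the degeneracy of pathwise control observed by Diehl, Friz and Gassiat [8] and studied by Allan and Cohen [9]. The closest quantitative results concern a single integral $\int u\,dB^H$. Guasoni, Nika and Rásonyi [10] find growth rates under price impact, and Guasoni, Mishura and Rásonyi [11] analyse high-frequency mean–variance strategies. Dolinsky [12] obtains the rate $n^{1-H}$ for $n$ trades with bounded investment fractions, with a constant given by a prediction error.

This paper determines how small the cost in the LQ problem of [1] can be made with a given sampling step. We take constant matrices and the state equation

$$dX=(AX+\tilde Au)\,dt+(MX+\tilde Mu)\,dB+(NX+\tilde Nu)\circ dB^H,\qquad X_0=x\in\mathbb R^d.\tag{1}$$

The second integral is Itô's and the third is the pathwise Stratonovich (Young) integral. We omit the symbol $\circ$ from now on. The cost, without the factor $1/2$ of [1], is

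$$J(u)=\mathbb E\Big[\int_0^T(X^\top QX+u^\top Ru)\,dt+X_T^\top GX_T\Big],\qquad Q>0,\ R>0,\ G\ge0.$$

Let $\mathbb U_h$ consist of the controls equal to some $u_i\in L^2(\mathcal F_{ih};\mathbb R^m)$ on each cell $[ih,(i+1)h)$, and let $V_h(x)=\inf_{\mathbb U_h}J$. Define the Kalman flag

$$E_0=\{0\},\qquad E_k=\operatorname{Im}(\tilde N,N\tilde N,\dots,N^{k-1}\tilde N).$$

For $x\in E_r\setminus E_{r-1}$ we prove

$$0<c_r(x)\le\liminf_{h\to0}\frac{V_h(x)}{h^{(1-H)^r}}\le\limsup_{h\to0}\frac{V_h(x)}{h^{(1-H)^r}}<\infty,$$

with the explicit constant $c_r(x)$ of (2). The limit exists and equals $c_r(x)$ if $ME_r+\operatorname{Im}\tilde M\subset E_d$, in particular if $E_d=\mathbb R^d$. For $x\notin E_d$ the value stays bounded away from zero.

For $r=1$ the scale $h^{1-H}$ is the one in [12]. To our knowledge, the exponents for $r\ge2$ and the recursion for the constant are new. The Kalman flag also governs Seidman's asymptotics for fast deterministic controls [13], where the exponent is affine in the depth. Here it is geometric: reaching cost $\varepsilon$ takes of order $\varepsilon^{-(1-H)^{-r}}$ equally spaced updates.

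The mechanism is a cascade of time scales. A coordinate of unit size that oscillates on a scale $\tau$ can give the next coordinate a drift of size $\tau^{H-1}$. That coordinate then moves on the scale $\tau^{1-H}$. The main difficulty is to show that no control does better, given only an $L^2$ bound on the control and the state. We first prove increment estimates along the flag. We then use an exact decomposition of the noise as a corrector, in the spirit of the perturbed test function method [14], to descend the flag without losing a constant. The same corrector provides the matching controls.

Section 2 collects the tools. Section 3 proves the lower bound, Section 4 constructs the controls, and Section 5 treats the scalar problem of [1] and a chain of integrators.

## 2 Preliminaries

Equip $\mathbb R^d$ with the inner product $x^\top Qy$ and $F_0=\mathbb R^m$ with $u^\top Rv$. Norms, adjoints and projections refer to these products, so the running cost is $|X|^2+|u|^2$.

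For $k\ge1$ let $F_k$ be the orthogonal complement of $E_{k-1}$ in $E_k$, and let $\pi_k$ be the orthogonal projection onto $F_k$. Since $E_{k+1}=E_k+NF_k$, the maps

$$L_1=\tilde N:F_0\to F_1,\qquad L_{k+1}=\pi_{k+1}N|_{F_k}:F_k\to F_{k+1}$$

are onto. Put

$$a_H=1-\frac{\kappa_H^2}{2H},\qquad b_H=\frac{\Gamma(2H+1)}2(1-\sin\pi H).$$

Both constants are positive (for $a_H$, see Lemma 2). Define positive definite operators $S_k,D_k$ on $F_k$, and the constant $c_r$, by

$$D_0=a_HI,\qquad S_k=L_kD_{k-1}L_k^*,\qquad D_k=b_HS_k^{1-H},\qquad c_r(x)=\langle S_r^{-1/2}\pi_rx,\pi_rx\rangle.\tag{2}$$

For small $h$ put $\tau_k=h^{(1-H)^k}$. Thus $\tau_k^{H-1}=1/\tau_{k+1}$ and $\tau_k/\tau_{k+1}\to0$.

We write $Y_{s,t}=Y_t-Y_s$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. An estimate involving $q$ is meant for every $q\in[2,\infty)$. Constants $C$ may depend on the exponents, but never on $h$.

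Young integrals are limits of dyadic Riemann sums. With $\ell_n=2^{-n}\ell$, this gives

$$\int_t^{t+\ell}Y\,dZ=Y_tZ_{t,t+\ell}+\sum_{n\ge1}\sum_{0\le i<2^{n-1}}Y_{t+2i\ell_n,\,t+(2i+1)\ell_n}\,Z_{t+(2i+1)\ell_n,\,t+(2i+2)\ell_n}.\tag{3}$$

Our integrands are piecewise Hölder of every order below $1/2$, so (3) applies to them. Each process to which we apply the product rule is an Itô process plus a process that is Hölder of some order above $1/2$. Only the Itô parts contribute a bracket.

Call a continuous process $Y$ *regular* if $\|Y_t\|_q\le C$ and $\|Y_{s,t}\|_q\le C|t-s|^{1/2}$. For such $Y$, (3) gives

$$\Big\|\int_s^tY\,dB^H-Y_sB^H_{s,t}\Big\|_q\le C(t-s)^{H+1/2}.\tag{4}$$

The next lemma combines the Doss–Sussmann transformation with a stopping argument of the kind used in [15].

**Lemma 1.** *The equation $d\Phi=A\Phi\,dt+M\Phi\,dB+N\Phi\,dB^H$, $\Phi_0=I$, has a unique solution. It is invertible, and both $\Phi$ and $\Psi=\Phi^{-1}$ are regular.*

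*Proof.* After a stopping time $\sigma$, put $U_t=e^{-NB^H_{\sigma,t}}\Phi_t$. The equation becomes a linear Itô equation for $U$, whose coefficients are $A$ and $M$ conjugated by $e^{-NB^H_{\sigma,t}}$. Taking $\sigma=0$ gives existence, uniqueness and invertibility.

Let $\sigma_0=0$ and $\sigma_{i+1}=\inf\{t>\sigma_i:|B^H_{\sigma_i,t}|=1\}\wedge T$. With $\sigma=\sigma_i$, the linear equations for $U$ and $U^{-1}$ have bounded coefficients on $[\sigma_i,\sigma_{i+1}]$. Hence

$$\Big\|\sup_{t\le\sigma_n}(|\Phi_t|+|\Psi_t|)\Big\|_q\le C^n,\qquad n\ge1.$$

Fix $\alpha\in(1/2,H)$. If $\sigma_n<T$, the $\alpha$-Hölder seminorm of $B^H$ is at least $(n/T)^\alpha$. By Fernique's theorem, $P(\sigma_n<T)\le Ce^{-cn^{2\alpha}}$. As $2\alpha>1$, the Cauchy–Schwarz inequality shows that $\sup_{t\le T}(|\Phi_t|+|\Psi_t|)$ has all moments.

With $\sigma=0$, the Itô coefficients of $U$ and $U^{-1}$ are therefore bounded in every $L^q$. So these processes are regular, and so are their products with $e^{\pm NB^H}$. ∎

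Within a cell, $(X,u)$ solves a homogeneous equation of the same type in dimension $d+m$. Its fundamental solution $\hat\Phi$ gives

$$(X_t,u_i)=\hat\Phi_t\hat\Phi_s^{-1}(X_s,u_i),\qquad ih\le s\le t\le(i+1)h.\tag{5}$$

Thus (1) is well posed on $\mathbb U_h$. Applying (5) and Hölder's inequality on at most two cells, we get

$$\|X_{t,t+\ell}\|_p\le C\ell^{1/2}\big(\|X_t\|_2+\|u_t\|_2+\|u_{t+\ell}\|_2\big),\qquad \ell\le h,\quad 1\le p<2.\tag{6}$$

Next let $W^H_t=\kappa_H\int_0^t(t-s)^{H-1/2}dB_s$. The stochastic Fubini theorem and scaling give

$$B^H_t=W^H_t+\int_0^t\beta_s\,ds,\qquad \beta_t=\int_0^t\big((t/s)^{H-1/2}-1\big)\gamma(t-s)\,dB_s,\qquad\|\beta_t\|_q\le Ct^{H-1}.\tag{7}$$

In particular $\|W^H_{s,t}\|_q\le C|t-s|^H$. For $f\in L^2(0,\infty)$ write

$$\mathcal I_\tau f(t)=\tau^{-1/2}\int_0^tf\big((t-s)/\tau\big)\,dB_s.$$

With $g_0(v)=\kappa_H\big((v+1)^{H-1/2}-v^{H-1/2}\big)$ we have

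$$\mathbb E[W^H_{t,t+h}\mid\mathcal F_t]=h^H\,\mathcal I_hg_0(t).\tag{8}$$

**Lemma 2.** *We have $\int_0^\infty g_0^2=a_H$. For each positive definite $S$ there is a $C^1$ function $g$ on $[0,\infty)$, whose values are functions of $S$, such that $g,g'\in L^2$, $g(0)=0$, and*

$$Sg-g''=\gamma I\ \text{ on }(0,\infty),\qquad\int_0^\infty(Sg^2+g'^2)=\int_0^\infty\gamma g=b_HS^{-H}.$$

*Proof.* For a two-sided Brownian motion, the process $\kappa_H\int_{\mathbb R}\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)dB_s$ is a standard fractional Brownian motion (the Mandelbrot–Van Ness representation [16], normalized). Its variance at time $1$ and the mixed derivative of its covariance give

$$\int_0^\infty g_0^2+\frac{\kappa_H^2}{2H}=1,\qquad\int_0^\infty\gamma(s)\gamma(s+v)\,ds=H(2H-1)v^{2H-2}.$$

For $S=1$ take

$$g(v)=\tfrac12\int_0^\infty\big(e^{-|v-s|}-e^{-v-s}\big)\gamma(s)\,ds.$$

This function is $C^1$, vanishes at $0$ and solves $g-g''=\gamma$. Both $g$ and $g'$ are $O(v^{H-3/2})$ at infinity. Integration by parts gives

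$$\int_0^\infty(g^2+g'^2)=\int_0^\infty\gamma g=H(2H-1)\Gamma(2H-1)-\tfrac12\kappa_H^2\Gamma(H+\tfrac12)^2.$$

The reflection formula gives $\kappa_H^2\Gamma(H+\frac12)^2=\Gamma(2H+1)\sin\pi H$, so the right side is $b_H$. For a scalar $S=\mu^2$ use $\mu^{-H-1/2}g(\mu v)$. For a matrix, diagonalize. ∎

Put $z=\mathcal I_\tau g$ and $\xi=\mathcal I_\tau g'$. Since $g'(v)=g'(0)+S\int_0^vg-\kappa_Hv^{H-1/2}I$, the stochastic Fubini theorem yields $\tau z'=\xi$ and the decomposition

$$W^H_t\,I=\tau^{H-1}\int_0^tSz_s\,ds-\tau^H\xi_t+\tau^{H-1/2}g'(0)B_t.\tag{9}$$

Uniformly in $\tau$, we have

$$\|z_t\|_q+\|\xi_t\|_q\le C,\qquad\|\xi_{s,t}\|_q\le C(|t-s|/\tau)^{1/2}.\tag{10}$$

The first bound holds because $g,g'\in L^2$. The second follows from (9) if $|t-s|\le\tau$, and from the first otherwise.

## 3 The Lower Bound

Fix $x\in E_r\setminus E_{r-1}$. Put $\theta=\tau_r$ and

$$\|Y\|^2=\theta^{-1}\,\mathbb E\int_0^T|Y_t|^2dt.$$

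Throughout Lemmas 3–5 we consider a sequence $h\to0$ and controls $u\in\mathbb U_h$ with

$$\|X\|+\|u\|\le C.\tag{11}$$

All processes may depend on $h$. For $t<0$ set $X_t=x$, $u_t=0$ and $B_t=B^H_t=0$. Write

$$X^0=u,\qquad X^k=\pi_kX,\qquad X^{\ge k}=X-\sum_{1\le j<k}X^j,\qquad e_k^2=\sum_{j=0}^k\|X^j\|^2.$$

By orthogonality, $J(u)\ge\theta e_r^2$. We measure increments with

$$|Y|_{p,K}=\Big(\theta^{-1}\int_{-K\theta}^{K\theta}\|Y_t\|_p^2\,dt\Big)^{1/2}.$$

For $0\le j\le r$, call $Y$ *$j$-slow* if, for every $p\in[1,2)$ and $K\ge1$ and all small $h$,

$$|Y|_{p,K}\le C,\qquad|Y_{\cdot,\cdot+\ell}|_{p,K}\le C\min\{1,(\ell/\tau_j)^{1/2}\}\quad(0<\ell\le\theta).$$

Here $C$ may depend on $p$ and $K$. Given the first bound, the second need only be checked for $\ell\le\tau_j$.

Let $Y$ be $j$-slow. Apply Hölder's inequality to each term of (3), using the bounds for some $p'\in(p,2)$ and $K+1$. For $\ell\le\theta$ this gives

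$$\Big|\int_\cdot^{\cdot+\ell}Y\,dB^H\Big|_{p,K}\le C\ell^H+C\ell\sum_{n\ge1}\ell_n^{H-1}\min\{1,(\ell_n/\tau_j)^{1/2}\}\le C\Big(\ell^H+\frac{\ell}{\tau_{j+1}}\Big).\tag{12}$$

The last step holds because $1/2<H<1$, so the terms decrease geometrically on both sides of $\ell_n=\tau_j$.

**Lemma 3.** *The control $u$ is $0$-slow, and $X^{\ge k}$ is $k$-slow for $1\le k\le r$.*

*Proof.* For $\ell\le h$, the increment $u_{t,t+\ell}$ vanishes unless $(t,t+\ell]$ contains a grid point. Hence $|u_{\cdot,\cdot+\ell}|_{2,K}^2\le4(\ell/h)\|u\|^2$, and $u$ is $0$-slow. By (6), $X$ is $0$-slow too.

By (11), Itô's isometry and Fubini's theorem, the $dt$ and $dB$ terms of (1) have increments of $|\cdot|_{2,K}$-norm at most $C\ell^{1/2}$. Applying (12) to $NX+\tilde Nu$, we obtain

$$|X_{\cdot,\cdot+\ell}|_{p,K}\le C(\ell^{1/2}+\ell/\tau_1).$$

So $X^{\ge1}=X$ is $1$-slow.

Suppose that $X^{\ge k}$ is $k$-slow, with $k<r$, and let $P$ be the projection onto $E_k^\perp$. Since $P$ annihilates $\operatorname{Im}\tilde N$ and $NE_{k-1}$, the fractional coefficient of $X^{\ge k+1}=PX$ is $PNX^{\ge k}$. The same argument bounds the increments of $X^{\ge k+1}$ by $C(\ell^{1/2}+\ell/\tau_{k+1})$. ∎

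A *$j$-test process* is a continuous adapted $\phi$ that vanishes after $K\theta$, for some fixed $K$, and satisfies

$$\|\phi_t\|_q\le C,\qquad\|\phi_{s,t}\|_q\le C(|t-s|/\tau_j)^{1/2}.$$

We set $\phi_t=\phi_0$ for $t<0$ and define

$$\Lambda(\phi,Y)=\theta^{-1}\,\mathbb E\int_0^T\langle\phi,Y\rangle\,dB^H.$$

If $Y$ is $j$-slow, then so is $\langle\phi,Y\rangle$, by Hölder's inequality. Moreover,

$$\int_0^T\langle\phi,Y\rangle\,dB^H=\frac1\ell\int_{-\ell}^{K\theta}\Big(\int_t^{t+\ell}\langle\phi,Y\rangle\,dB^H\Big)dt.$$

Taking $\ell=\tau_j$ in (12) shows that this variable is integrable and that

$$|\Lambda(\phi,Y)|\le C/\tau_{j+1}\qquad\text{for a $j$-test process $\phi$ and a $j$-slow $Y$.}\tag{13}$$

The next two lemmas identify the constant in this estimate.

**Lemma 4.** *Let $0\le j<r$, let $\psi$ be a $(j+1)$-test process, and let $f\in L^2(0,\infty)$ be matrix valued. Then, uniformly in $t$,*

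$$\mathbb E|\mathcal I_{\tau_j}f(t)\,\psi_t|^2\le\mathbb E\Big\langle\Big(\int_0^\infty f^*f\Big)\psi_t,\psi_t\Big\rangle+o(1).$$

*Proof.* By Hölder's inequality, the part of $f$ beyond $n$ contributes at most $C\|f\|_{L^2(n,\infty)}$ in $L^2(\Omega)$. So we may assume that $f$ is supported in $[0,n]$.

Replacing $\psi_t$ by $\psi_{t-n\tau_j}$ changes both sides by $O((n\tau_j/\tau_{j+1})^{1/2})=o(1)$. The new vector is independent of $\mathcal I_{\tau_j}f(t)$. Finally, $\mathbb E[\mathcal I_{\tau_j}f(t)^*\mathcal I_{\tau_j}f(t)]\le\int_0^\infty f^*f$. ∎

Integrals against $dX^k$ are understood term by term from (1).

**Lemma 5.** *For $1\le k\le r$ and every $F_k$-valued $k$-test process $\phi$,*

$$\frac{\tau_k}{\theta}\Big|\mathbb E\int_0^T\langle\phi,dX^k\rangle\Big|\le e_{k-1}\|S_k^{1/2}\phi\|+o(1).$$

*Proof.* **Reduction.** The $dt$ term contributes $O(\tau_k)$. By Kolmogorov's criterion, $\sup_t|\phi_t|\in L^2$ for each $h$. With (11) and the Burkholder–Davis–Gundy inequality, this shows that the Itô term has mean zero. The fractional coefficient of $X^k$ is

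$$\pi_k(NX+\tilde Nu)=L_kX^{k-1}+\pi_kNX^{\ge k}.$$

By Lemma 3 and (13), the second summand contributes $O(\tau_k/\tau_{k+1})=o(1)$.

Put $j=k-1$ and $\psi=L_k^*\phi$. By (2), $\|D_j^{1/2}\psi\|=\|S_k^{1/2}\phi\|$. It remains to prove

$$\tau_{j+1}|\Lambda(\psi,X^j)|\le e_j\|D_j^{1/2}\psi\|+o(1).\tag{14}$$

For any test process, replacing $B^H$ by $W^H$ changes $\Lambda(\cdot,X^j)$ by at most

$$C\theta^{-1}\int_0^{K\theta}\|X^j_t\|_2\,t^{H-1}dt\le C\theta^{H-1}=o(1/\tau_{j+1}).$$

Here we used (7), (11) and $j<r$. We now argue by induction on $k$.

**The case $j=0$.** By (3),

$$\Big\|\int_{ih}^{(i+1)h}(\psi_t-\psi_{ih})\,dW^H_t\Big\|_2\le Ch^H(h/\tau_1)^{1/2}.$$

Also $\theta^{-1}h\sum_{ih\le K\theta}\|u_i\|_2\le C$ and $\tau_1h^H=h$. Conditioning on $\mathcal F_{ih}$ and using (8), we get

$$\tau_1\Lambda(\psi,u)=\frac h\theta\sum_i\mathbb E\big\langle\mathcal I_hg_0(ih)\,\psi_{ih},u_i\big\rangle+o(1).$$

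Moreover, $\theta^{-1}h\sum_i\mathbb E|\psi_{ih}|^2=\|\psi\|^2+o(1)$. The Cauchy–Schwarz inequality and Lemmas 2 and 4 bound the last display in absolute value by $\sqrt{a_H}\|u\|\|\psi\|+o(1)$. This is (14).

**The case $j\ge1$.** Put $\tau=\tau_j$, $\delta=(\tau_j/\tau_{j+1})^{1/2}$ and $\tilde\psi_t=\tau^{-1}\int_{t-\tau}^t\psi_s\,ds$. Then $\tilde\psi$ is a $(j+1)$-test process, and

$$\|\psi_t-\tilde\psi_t\|_q+\tau\|\tilde\psi'_t\|_q\le C\delta.$$

The process $(\psi-\tilde\psi)/\delta$ is a $j$-test process. By (13), we may replace $\psi$ by $\tilde\psi$ in (14).

Take $g,z,\xi$ corresponding to $S=S_j$ and this $\tau$. By (9),

$$\tau_{j+1}\int\langle\tilde\psi,X^j\rangle dW^H=\int\langle Sz\tilde\psi,X^j\rangle dt-\tau\int\langle d\xi\,\tilde\psi,X^j\rangle+\tau^{1/2}\int\langle g'(0)\tilde\psi,X^j\rangle dB.$$

The last integral has mean zero, as above. The process $\langle\xi\tilde\psi,X^j\rangle$ vanishes at $0$ and at $T$, so the product rule gives

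$$-\int\langle d\xi\,\tilde\psi,X^j\rangle=\int\langle\xi\tilde\psi,dX^j\rangle+\int\langle\xi\tilde\psi',X^j\rangle dt+\tau^{-1/2}\int\langle g'(0)\tilde\psi,\pi_j(MX+\tilde Mu)\rangle dt.$$

After multiplication by $\tau/\theta$, the last two terms have expectations $O(\delta)$ and $O(\tau^{1/2})$. Therefore

$$\tau_{j+1}\Lambda(\psi,X^j)=\frac1\theta\,\mathbb E\int\langle Sz\tilde\psi,X^j\rangle dt+\frac\tau\theta\,\mathbb E\int\langle\xi\tilde\psi,dX^j\rangle+o(1).$$

By (10), $\xi\tilde\psi$ is a $j$-test process. The induction hypothesis gives

$$\begin{aligned}\tau_{j+1}|\Lambda(\psi,X^j)|&\le\|X^j\|\,\|Sz\tilde\psi\|+e_{j-1}\|S^{1/2}\xi\tilde\psi\|+o(1)\\&\le e_j\big(\|Sz\tilde\psi\|^2+\|S^{1/2}\xi\tilde\psi\|^2\big)^{1/2}+o(1).\end{aligned}$$

By Lemma 2, $\int_0^\infty(S^2g^2+Sg'^2)=b_HS^{1-H}=D_j$. Lemma 4 now gives (14). ∎

**Theorem 1.** *If $x\in E_r\setminus E_{r-1}$, then*

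$$\liminf_{h\to0}h^{-(1-H)^r}V_h(x)\ge c_r(x)>0.$$

*If $x\notin E_d$, then $\inf_hV_h(x)>0$.*

*Proof.* For the first assertion, it suffices to show that $\liminf e_r^2\ge c_r(x)$ for every sequence satisfying (11). Let $\chi\in C^1_c([0,\infty);F_r)$ and $\phi_t=\chi(t/\theta)$. Then

$$\int_0^T\langle\phi,dX^r\rangle=-\langle\chi(0),\pi_rx\rangle-\frac1\theta\int_0^T\langle\chi'(t/\theta),X^r_t\rangle\,dt.$$

Lemma 5 with $k=r$ and the Cauchy–Schwarz inequality give

$$|\langle\chi(0),\pi_rx\rangle|\le\big(\liminf e_r\big)\Big(\int_0^\infty\big(\langle S_r\chi,\chi\rangle+|\chi'|^2\big)\Big)^{1/2}.$$

Let $\chi$ converge in $H^1(0,\infty)$ to $s\mapsto e^{-sS_r^{1/2}}S_r^{-1/2}\pi_rx$. The left side and the integral both tend to $c_r(x)$. This proves the first assertion.

For the second, let $P$ be the projection onto $E_d^\perp$ and put $\bar N=PNP$. Since $NE_d\subset E_d$, the fractional coefficient of $PX$ is $\bar NPX$. Hence

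$$e^{-\bar NB^H_t}PX_t=Px+\int_0^te^{-\bar NB^H}P\big((AX+\tilde Au)\,ds+(MX+\tilde Mu)\,dB\big).$$

Suppose that $J\to0$ along a sequence of sampled controls. Then the left side tends to $0$ in measure on $[0,T]\times\Omega$, while the right side tends to $Px$ uniformly in probability. So $Px=0$. ∎

## 4 Attainment of the Lower Bound

Keep $\theta=\tau_r$ and the norm $\|\cdot\|$. Fix $\eta>0$ and a starting grid point $t_0\le T/2$, which may depend on $h$. Constants may depend on $\eta$ but not on $t_0$. We use two terms.

- An adapted process $v$ is *short* if $\sup_t\|v_t\|_q\le C$ and $v$ vanishes outside $[t_0,t_0+K\theta]$ for some fixed $K$.
- A process $Z$ on $[t_0,T]$ is *negligible* if $\|Z_{s,t}\|_q\le C\theta^{H-1/2}|t-s|^{1/2}$.

In particular, $Z$ is negligible if $\|Z_{s,t}\|_q\le C\min\{|t-s|,\theta\}^H$.

**Lemma 6.** *For $0\le j<r$ there are an integer $n$ and a centered adapted Gaussian process $\Theta$ on $[0,n]$, with values in the self-adjoint operators on $F_j$, such that $\mathbb E\int_0^n\Theta\,dW^H=nI$ and the following hold.*

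*(a) If $j=0$, then $\Theta$ is constant on each $[i,i+1)$, and $\mathbb E\int_0^n\Theta^2dt\le(1+\eta)nD_0^{-1}$.*

*(b) If $j\ge1$, then $\Theta$ is absolutely continuous, $\Theta_0=\Theta_n=0$, $\sup_t\|\Theta'_t\|_q<\infty$, and*

$$\mathbb E\int_0^n(\Theta^2+\Theta'S_j^{-1}\Theta')\,dt\le(1+\eta)nD_j^{-1}.$$

*Proof.* For $j=0$ put $\tilde\Theta_t=\mathcal I_1g_0(\lfloor t\rfloor)I$. By (8),

$$\frac1n\mathbb E\int_0^n\tilde\Theta\,dW^H=\frac1n\mathbb E\int_0^n\tilde\Theta^2dt=\frac1n\sum_{i<n}\Big(\int_0^ig_0^2\Big)I\longrightarrow a_HI.$$

For $j\ge1$ take $g$ from Lemma 2 with $S=S_j$. Put $\lambda(t)=\min\{1,n-t\}$ and $\tilde\Theta=\lambda\,\mathcal I_1g$. Writing $\int\tilde\Theta\,dW^H=-\int\tilde\Theta'W^Hdt$, using Itô's isometry and integrating by parts, we find

$$\frac1n\mathbb E\int_0^n\tilde\Theta\,dW^H=\frac1n\int_0^n\lambda(t)\int_0^t\gamma(v)g(v)\,dv\,dt\longrightarrow b_HS_j^{-H}.$$

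Also

$$\frac1n\mathbb E\int_0^n(\tilde\Theta^2+\tilde\Theta'S_j^{-1}\tilde\Theta')\,dt\longrightarrow\int_0^\infty(g^2+S_j^{-1}g'^2)=b_HS_j^{-1-H}.$$

In both cases set $\Theta=n(\mathbb E\int_0^n\tilde\Theta\,dW^H)^{-1}\tilde\Theta$. All the operators involved commute. The energy of $\Theta$ divided by $n$ tends to $a_H^{-1}I$ if $j=0$, and to $b_H^{-1}S_j^{H-1}$ if $j\ge1$. The limit is $D_j^{-1}$ in each case, so a large $n$ works. ∎

Copies of this block convert a prescribed drift into an integral against $B^H$.

**Lemma 7.** *Let $0\le j<r$ and let $v$ be short and $F_j$-valued. There is a short $F_j$-valued $Y$ such that*

$$Z=\int_{t_0}^\cdot Y\,dB^H-\frac1{\tau_{j+1}}\int_{t_0}^\cdot v\,dt$$

*is negligible. If $j=0$, then $Y\in\mathbb U_h$ and $\|Y\|^2\le(1+\eta)\|D_0^{-1/2}v\|^2$. If $j\ge1$, then $Y$ is absolutely continuous, $Y_{t_0}=0$, $\tau_jY'$ is short, and*

$$\|Y\|^2+\|S_j^{-1/2}\tau_jY'\|^2\le(1+\eta)\|D_j^{-1/2}v\|^2.$$

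*Proof.* Put $\tau=\tau_j$ and $s_i=t_0+in\tau$. Let $\Theta^i$ be the process of Lemma 6 built from the Brownian motion $\tau^{-1/2}B_{s_i,s_i+\tau\cdot}$. Let $\bar v_i$ be the time average of $v$ over $[s_{i-1},s_i]$, with $\bar v_0=0$. Define

$$Y_t=\Theta^i_{(t-s_i)/\tau}\,\bar v_i,\qquad s_i\le t<s_{i+1}.$$

Since $\Theta^i$ is independent of $\mathcal F_{s_i}$, Lemma 6 and Jensen's inequality give every assertion except negligibility.

By (7), the increments of $\int Y\beta\,dt$ are at most $C\min\{t-s,\theta\}^H$ in $L^q$. So we may replace $B^H$ by $W^H$ in $Z$.

For $t-s\le n\tau$, integration by parts gives $\|\int_s^tY\,dW^H\|_q\le C(t-s)^H$. When $j=0$ the same bound holds because the integral is a sum of at most $n+1$ terms. Thus, for $t-s\le n\tau$,

$$\|Z_{s,t}\|_q\le C\tau^{H-1/2}(t-s)^{1/2}.\tag{15}$$

After $s_i$, the process $W^H$ is the sum of an $\mathcal F_{s_i}$-measurable process and $\kappa_H\int_{s_i}^t(t-s)^{H-1/2}dB_s$. The integral of $Y$ over $[s_i,s_{i+1}]$ against the first summand has conditional mean zero, because $\Theta^i$ is centered and independent of $\mathcal F_{s_i}$. By scaling and Lemma 6,

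$$\mathbb E\Big[\int_{s_i}^{s_{i+1}}Y\,dW^H\,\Big|\,\mathcal F_{s_i}\Big]=n\tau^H\bar v_i=\frac1{\tau_{j+1}}\int_{s_{i-1}}^{s_i}v\,dt.$$

Hence $m_i=\int_{s_i}^{s_{i+1}}Y\,dW^H-n\tau^H\bar v_i$ are martingale differences with $\|m_i\|_q\le C\tau^H$.

For $t-s>n\tau$, the increment $Z_{s,t}$ is a sum of at most $(t-s)/(n\tau)$ consecutive $m_i$, plus boundary terms of size $O(\tau^H)$ in $L^q$. Burkholder's inequality gives (15) again. As $\tau\le\theta$, the process $Z$ is negligible. ∎

**Lemma 8.** *Let $y\in F_r$. There are a short control $u\in\mathbb U_h$ and a grid point $t_*=t_0+O(\theta)$, after which $u$ vanishes, such that the state started from $y$ at time $t_0$ has the following properties.*

*(a) $\mathbb E\int_{t_0}^{t_*}(|X|^2+|u|^2)\,dt\le\theta\big((1+\eta)^{r+1}c_r(y)+o(1)\big)$.*

*(b) There is an $\mathcal F_{t_*}$-measurable $\zeta$, with values in $ME_r+\operatorname{Im}\tilde M$, such that $\|\zeta\|_q\le C\theta^{1/2}$ and $\|X_{t_*}-\zeta\|_q\le C\theta^H$.*

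*(c) The realized cost $\int_{t_0}^T(|X|^2+|u|^2)\,dt+X_T^\top GX_T$ is $O(\theta)$ in $L^q$.*

*Proof.* **Construction.** By truncating $e^{-sS_r^{1/2}}y$, choose $\chi\in C^1_c([0,\infty);F_r)$ with $\chi(0)=y$ and

$$\int_0^\infty\big(|\chi|^2+|S_r^{-1/2}\chi'|^2\big)\le(1+\eta)c_r(y).$$

Put $Y^r_t=\chi((t-t_0)/\theta)$ for $t\ge t_0$. For $k=r,r-1,\dots,1$ in turn, define

$$w^k=\tau_k(Y^k)'-\sum_{j=k}^{r-1}\frac{\tau_k}{\tau_{j+1}}\pi_kNv^j,\qquad v^{k-1}=D_{k-1}L_k^*S_k^{-1}w^k,$$

and let $Y^{k-1}$ be the process that Lemma 7 associates with $v^{k-1}$. All these processes are short. Set $u=Y^0$ and $\bar X=Y^1+\dots+Y^r$. Then $\bar X$ is $E_r$-valued and $\bar X_{t_0}=y$. Choose a grid point $t_*=t_0+O(\theta)$ from which $u$ and $\bar X$ vanish.

**Energy.** By (2), $L_kv^{k-1}=w^k$ and $|D_{k-1}^{-1/2}v^{k-1}|=|S_k^{-1/2}w^k|$. Put $d_0=0$ and $d_k=\|S_k^{-1/2}\tau_k(Y^k)'\|^2$. Since $\|w^k-\tau_k(Y^k)'\|=o(1)$, Lemma 7 gives

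$$\|Y^{k-1}\|^2+d_{k-1}\le(1+\eta)d_k+o(1).$$

Iterating, and using the orthogonality of the spaces $F_k$, we obtain

$$\|\bar X\|^2+\|u\|^2\le(1+\eta)^r(\|Y^r\|^2+d_r)+o(1)\le(1+\eta)^{r+1}c_r(y)+o(1).\tag{16}$$

**Comparison with the true state.** Sum the identities $(Y^k)'=\tau_k^{-1}L_kv^{k-1}+\sum_{j=k}^{r-1}\tau_{j+1}^{-1}\pi_kNv^j$ over $k$. Because $Nv^j\in E_{j+1}$, the result is

$$\bar X'=\frac1{\tau_1}\tilde Nv^0+\sum_{j=1}^{r-1}\frac1{\tau_{j+1}}Nv^j.$$

Integration by parts shows that $\int NY^r\,dB^H$ is negligible. By Lemma 7, so is $\bar X-\int(N\bar X+\tilde Nu)\,dB^H$. The process $\int(A\bar X+\tilde Au)\,dt$ is negligible because its integrand is short. Hence $\Delta=X-\bar X$ satisfies

$$\Delta_t=\int_{t_0}^t\big(A\Delta\,ds+M\Delta\,dB+N\Delta\,dB^H\big)+\mathcal R_t,$$

where $\mathcal R_{t_0}=0$ and $\mathcal R-\int_{t_0}^\cdot(M\bar X+\tilde Mu)\,dB$ is negligible. In particular, $\mathcal R$ is regular. Variation of constants gives

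$$\Delta_t-\mathcal R_t=\Phi_t\int_{t_0}^t\Psi_s\big((A-M^2)\mathcal R_s\,ds+M\mathcal R_s\,dB_s+N\mathcal R_s\,dB^H_s\big).$$

By Lemma 1, the Burkholder–Davis–Gundy inequality and (4), we have $\|\Delta_t-\mathcal R_t\|_q\le C(t-t_0)$.

Thus $\|\Delta_t\|_q\le C\theta^{1/2}$ on $[t_0,t_*]$, and (a) follows from (16). Property (b) holds with $\zeta=\int_{t_0}^{t_*}(M\bar X+\tilde Mu)\,dB$.

For (c), note that $X$ and $u$ are bounded in $L^q$ before $t_*$. Afterwards $u=0$, and $X_t=\Phi_t\Psi_{t_*}X_{t_*}$ is $O(\theta^{1/2})$ in $L^q$. Minkowski's inequality completes the proof. ∎

**Theorem 2.** *Let $x\in E_r\setminus E_{r-1}$. Then $V_h(x)=O(h^{(1-H)^r})$. If moreover*

$$ME_r+\operatorname{Im}\tilde M\subset E_d,\tag{17}$$

*in particular if $(N,\tilde N)$ satisfies the Kalman rank condition, then*

$$\lim_{h\to0}h^{-(1-H)^r}V_h(x)=\langle S_r^{-1/2}\pi_rx,\pi_rx\rangle.$$

*Proof.* By linearity, $\sqrt{V_h}$ is subadditive. Lemma 8(c), applied with $t_0=0$ at each depth $k\le r$, gives $V_h(\pi_kx)=O(\tau_k)$. This proves the first assertion. Since $\tau_k=o(\theta)$ for $k<r$, and in view of Theorem 1, it remains to show that $\limsup V_h(y)/\theta\le c_r(y)$ for $y=\pi_rx$ under (17).

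Use the control of Lemma 8 on $[0,t_*)$. By (17), $\zeta\in E_d$. Write $\zeta=\sum_i\zeta_iy_i$, where $(y_i)$ is a basis of $E_d$ with each $y_i$ in some $F_{k_i}$.

Apply Lemma 8 again, at depth $k_i$ and starting time $t_*$, to each $y_i$. Denote the resulting controls, states and realized costs by $u^{(i)}$, $X^{(i)}$ and $\mathcal J_i$. By (c), $\|\mathcal J_i\|_2\to0$.

From time $t_*$ on, use the control $\sum_i\zeta_iu^{(i)}$. It is adapted and sampled, and the corresponding state is

$$\sum_i\zeta_iX^{(i)}_t+\Phi_t\Psi_{t_*}(X_{t_*}-\zeta).$$

By (b), the expected cost incurred after $t_*$ is at most

$$C\sum_i\|\zeta_i\|_4^2\,\|\mathcal J_i\|_2+C\theta^{2H}=o(\theta).$$

With (a), this gives $\limsup V_h(y)/\theta\le(1+\eta)^{r+1}c_r(y)$. Let $\eta\to0$. ∎

**Remark 1.** Under (17), the limit does not involve $A,\tilde A,M,\tilde M,G$ or $T$. It is determined by $H$, the fractional coefficients and the running weights.

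## 5 Scalar and Chain Cases

We first return to the one-dimensional problem of [1, Section 4]. Its admissible class $\mathbb U$, with unconstrained values, consists of the adapted controls with $\mathbb E\int_0^T|u|^4dt<\infty$ whose first and second Malliavin derivatives $D^H_su_t$ and $\mathbb D^H_{s'}D^H_su_t$ are square integrable.

**Theorem 3.** *Let $d=m=1$, with constant coefficients, $Q,R>0$, $G\ge0$, $\tilde N\ne0$ and $x\ne0$. Then*

$$V_h(x)\sim\frac{x^2}{|\tilde N|}\sqrt{\frac{QR}{a_H}}\;h^{1-H}.$$

*Moreover, $\inf_{\mathbb U}J=0$, and this infimum is not attained.*

*Proof.* Here $E_1=\mathbb R$ and $S_1=a_H\tilde N^2Q/R$, so Theorem 2 gives the asymptotic formula.

The controls of Lemma 8 have cost tending to zero, and their values $u_i$ lie in $L^4$. For fixed $h$, approximate each $u_i$ in $L^4$ by a smooth bounded function, with bounded derivatives, of finitely many variables $B^H_s$ with $s\le ih$. The resulting controls belong to $\mathbb U$. Their costs converge, by (5) and Lemma 1. Hence $\inf_{\mathbb U}J=0$.

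A control of zero cost would force $X=0$ almost everywhere. This is impossible, since $X$ is continuous and $X_0\ne0$. ∎

**Remark 2.** The optimality theorem of [1, Section 4] therefore fails for these data. Its proof omits the term $\mathbb E\int_0^Tp\tilde N\,\mathbb D^H_t(\tilde u-u^*)\,dt$, in the notation of that paper. This term vanishes on the dense class of variations used there, but $J$ is not continuous for the $L^2$ norm of the control. Indeed, the controls in the proof above tend to $0$ in $L^2$ and their costs tend to $0$, whereas $J(0)>0$.

**Remark 3.** Condition (17) cannot simply be deleted from Theorem 2. Consider the state $(X,\hat X)$ with $dX=u\,dB^H$ and $d\hat X=u\,dB$, started at $(1,0)$, with unit running weights. Then $c_1=a_H^{-1/2}$. Since $\mathbb E\int_0^T\hat X^2dt=\mathbb E\int_0^T(T-t)u^2dt$, we have

$$J(u)\ge\mathbb E\int_0^{T/2}\big(X^2+(1+T/2)u^2\big)\,dt.$$

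By Theorem 3, $\liminf h^{H-1}V_h\ge\sqrt{(1+T/2)/a_H}>c_1$.

**Example 1.** Every exponent $(1-H)^r$ occurs. Take $Q=I$, $R=1$ and the chain

$$dX^1=u\,dB^H,\qquad dX^k=X^{k-1}\,dB^H,\quad 2\le k\le r.$$

The recursion (2) reads $S_1=a_H$ and $S_{k+1}=b_HS_k^{1-H}$. Put $\nu=(1-H)^{r-1}$. If the last coordinate $x^r$ of the initial state is nonzero, Theorem 2 gives

$$V_h(x)\sim a_H^{-\nu/2}\,b_H^{-(1-\nu)/(2H)}\,|x^r|^2\,h^{(1-H)^r}.$$

The formula remains true after adding arbitrary constant-coefficient linear $dt$ and $dB$ terms. For $H=3/4$ and $r=3$, reaching cost $\varepsilon$ takes of order $\varepsilon^{-64}$ equally spaced updates.
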